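# ON THE CONVERGENCE DIRECTION OF ADAM AND RMSPROP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent approaches a nondegenerate minimum along an extreme eigenvector of the Hessian, and experiments have suggested that Adam also has a convergence direction. We ask what this direction is when the learning rate decays and the method remains adaptive. For RMSProp and almost every initial state, we prove that any limiting direction is a sign vector that solves the maximum cut problem of the Hessian within a factor $2\beta_2/(1+\beta_2)$, with a semidefinite certificate. Conversely, every strictly certified sign vector attracts an open set of states. For $\beta_2$ close to $1$, a direction therefore occurs on a set of positive measure exactly when the Goemans–Williamson relaxation of the Hessian is tight. For Adam with the usual momentum parameters, we prove that almost every trajectory has neither a fixed nor an alternating direction, whatever the Hessian.

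## 1 INTRODUCTION

Chen et al. (2026) proved a dichotomy for gradient descent (GD) near a nondegenerate minimum with simple extreme eigenvalues. Almost every convergent trajectory has a fixed direction when the learning rate is small, and an alternating direction when it is large. They also observed alignment of the updates of Adam in experiments, and proposed extending the theory to adaptive methods. Since Adam rescales each coordinate separately, eigenvectors have no special role for it. This raises the question of what replaces them.

Let $f\in C^2(\mathbb R^n)$ and $\mathbf g_k=\nabla f(\mathbf x_k)$. Adam (Kingma & Ba, 2015) is the iteration

$$\mathbf m_k=\beta_1\mathbf m_{k-1}+(1-\beta_1)\mathbf g_k,\quad \mathbf v_k=\beta_2\mathbf v_{k-1}+(1-\beta_2)\mathbf g_k^2,\quad \mathbf x_{k+1}=\mathbf x_k-\frac{\eta_k\mathbf m_k}{\sqrt{\mathbf v_k}+\epsilon_k}, \tag{1}$$

where operations act componentwise, $0\le\beta_1<1$ and $0<\beta_2<1$. RMSProp is the case $\beta_1=0$. If $\epsilon_k$ is a positive constant, then along a convergent trajectory all denominators tend to that constant and adaptivity disappears. We study the adaptive regime

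$$\eta_k\downarrow0\ \text{(for large }k),\qquad \frac{\eta_{k+1}}{\eta_k}\to1,\qquad \sum_k\eta_k=\infty,\qquad 0\le\epsilon_k=o(\eta_k). \tag{2}$$

As an illustration, take $f(\mathbf x)=2\|\mathbf x\|^2-(x_1+x_2+x_3)^2/2$ on $\mathbb R^3$. If $\beta_2<3/5$, an open set of RMSProp trajectories alternates along $(1,1,-1)$. This is not an eigenvector, but it maximizes $f$ over the vertices of the cube. If $\beta_2>3/5$, almost every trajectory has no limiting line, although the loss is a strongly convex quadratic.

The contributions of this paper are the following.

- **Convergence direction of RMSProp:** Apart from a boundary case, we determine which directions occur with positive measure. They are certified approximate maximum cuts. The threshold in $\beta_2$ below which every $n\times n$ Hessian admits a direction has order $1/n$.
- **No convergence direction for Adam:** If $\beta_1\ge0.9$ and $\beta_2\ge0.95$, both alternatives of the GD dichotomy fail for almost every initial state.

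## 2 RELATED WORKS

Limiting directions of analytic gradient flows were established by Kurdyka et al. (2000). For GD near a nondegenerate minimum, see Chen et al. (2026) and Bégout et al. (2026). These last results use the linearization at the minimum, which is unavailable in regime (2).

Two-cycles of adaptive methods with a constant learning rate are known. On scalar quadratics they were found by da Silva & Gazeau (2020) for $\beta_1=0$, and by Bock & Weiß (2019) in general. The latter observed numerically that the cycle is unstable for typical parameters. Fong & Yang (2026) proved persistent gradient reversal for RMSProp in a quadratic model. The closest work is Loh et al. (2026). For RMSProp on quadratics, they construct two-cycles near vertices of the cube, including a vertex that maximizes the quadratic form, and they follow invariant circles and tori numerically.

We claim no novelty for these cycles or for linearizing at them. A local analysis, however, does not decide whether a direction exists, because a trajectory could stay aligned while its rescaled amplitude oscillates forever. Our main step is to exclude this globally, for nonquadratic losses and varying learning rates.

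The maximum cut relaxation (Goemans & Williamson, 1995) was linked to RMSProp by Cohen et al. (2025), through the stationary preconditioner of their heuristically derived central flow. Our results concern the iterates of (1) at a fixed $\beta_2$.

## 3 MAIN RESULTS

Throughout, we assume (2), and $\mathbf x^*$ is a critical point with $H=\nabla^2f(\mathbf x^*)\succ0$. "Almost all" refers to Lebesgue measure on the initial states $(\mathbf x_0,\mathbf m_{-1},\mathbf v_{-1})\in\mathbb R^{2n}\times(0,\infty)^n$.

A trajectory converging to $\mathbf x^*$ has a *fixed direction* if $(\mathbf x_k-\mathbf x^*)/\|\mathbf x_k-\mathbf x^*\|$ is eventually defined and converges. It has an *alternating direction* if $(-1)^k$ times this vector converges. For a sign vector $\mathbf s\in\{\pm1\}^n$, put

$$D_{\mathbf s}=\operatorname{diag}\big(s_i(H\mathbf s)_i\big).$$

For RMSProp we also assume that $\epsilon_k$ is positive and not extremely small:

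$$\epsilon_{k+1}=O(\epsilon_k),\qquad (\eta_k/\eta_{k+1}-1)^2=o(\epsilon_k/\eta_k). \tag{3}$$

Conditions (2) and (3) hold for $\eta_k\propto (k+1)^{-a}$ and $\epsilon_k\propto (k+1)^{-a'}$ with $0<a\le1$ and $a<a'<a+2$. They still hold when bias correction is absorbed into these sequences.

**Theorem 1:** Let $\beta_1=0$ and assume (3). For almost all initial states, if $\mathbf x_k\to\mathbf x^*$ and the lines $\mathbb R(\mathbf x_k-\mathbf x^*)$ converge, then there is a sign vector $\mathbf s$ such that

$$\mathbf x_k-\mathbf x^*=(-1)^k\frac{\eta_k}{2}\big(\mathbf s+o(1)\big)\qquad\text{and}\qquad H\preceq\frac{1+\beta_2}{2\beta_2}D_{\mathbf s}. \tag{4}$$

Conversely, if $\mathbf s$ satisfies the matrix inequality strictly, then at every sufficiently late time there is a nonempty open set of states whose trajectories satisfy (4).

**Theorem 2:** Let $\beta_1\ge0.9$ and $\beta_2\ge0.95$. The initial states whose trajectories converge to $\mathbf x^*$ with a fixed or an alternating direction form a null set.

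For the remaining parameters, our classification needs an extra hypothesis on the trajectory. Define

$$\nu=\frac{1-\beta_1}{1+\beta_1},\qquad \rho_k=\frac{\nu\eta_k}2,\qquad \mu^*=\frac{(1-\beta_1)(1+\beta_2)(1+\beta_1\beta_2)}{2(\beta_1+\beta_2)(1-\beta_1\beta_2)}.$$

**Theorem 3:** The following hold for all $\beta_1,\beta_2$.

- No trajectory has a fixed direction.
- For almost all initial states, if there is an alternating direction and $\|\mathbf x_{k+1}-\mathbf x^*\|/\|\mathbf x_k-\mathbf x^*\|$ converges, then $\mathbf x_k-\mathbf x^*=(-1)^k\rho_k(\mathbf s+o(1))$ for a sign vector with $H\preceq\mu^*D_{\mathbf s}$.
- If $H\prec\mu^*D_{\mathbf s}$, this expansion holds for a nonempty open set of states at every sufficiently late time.

The usual initialization $\mathbf m_{-1}=\mathbf v_{-1}=\mathbf 0$ is not covered by an almost-everywhere statement. For it, these statements hold with probability one, for every $\mathbf x_0$, if arbitrarily small independent noises with densities are added to the first three gradients (Appendix D).

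### 3.1 PROOF OF THE THEOREMS

Assume $\mathbf x^*=\mathbf 0$, and set $\delta=1-\beta_2$, $\gamma_k=\eta_{k-1}/\eta_k\to1$ and $e_k=\epsilon_k/\rho_k\to0$. Rescale by

$$\mathbf y_k=\frac{(-1)^k\mathbf x_k}{\rho_k},\quad \mathbf b_k=\frac{(-1)^k\mathbf m_k}{\nu\rho_k},\quad \mathbf p_k=\frac{\sqrt{\mathbf v_k}}{\rho_k},\quad \mathbf q_k=\frac{(-1)^k\mathbf g_k}{\rho_k},\quad \mathbf d_k=\frac{\mathbf b_k}{\mathbf p_k+e_k}.$$

Then $\mathbf q_k=G_k(\mathbf y_k)$, where $G_k(\mathbf y)\to H\mathbf y$ in $C^1$ on bounded sets. Equation (1) becomes

$$\mathbf b_k+\beta_1\gamma_k\mathbf b_{k-1}=(1+\beta_1)\mathbf q_k,\quad \mathbf p_k^2=\beta_2\gamma_k^2\mathbf p_{k-1}^2+\delta\mathbf q_k^2,\quad \mathbf y_k+\frac{\mathbf y_{k+1}}{\gamma_{k+1}}=2\mathbf d_k. \tag{5}$$

Call a one-dimensional solution of (1) a *scalar trajectory* if $x_k\to0$ and, for large $k$, we have $x_k\ne0$ and $g_k=h_kx_k$ with $h_k\to1$. The following lemmas are proved in Appendices A–D.

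**Lemma 1:** Every scalar trajectory changes sign infinitely often. If its signs eventually alternate, then $(y_k,b_k,p_k)$ is bounded, and $y_k$ converges whenever $|x_{k+1}/x_k|$ does.

**Lemma 2:** If $\beta_1=0$ and (3) holds, then $y_k$ converges for every scalar trajectory.

**Lemma 3:** If $\beta_1\ge0.9$ and $\beta_2\ge0.95$, then $y_k$ converges for every scalar trajectory whose signs eventually alternate.

**Lemma 4:** For almost all initial states, if $\mathbf y_k$ converges, then its limit is a sign vector with $H\preceq\mu^*D_{\mathbf s}$. If $H\prec\mu^*D_{\mathbf s}$, then $\mathbf y_k\to\mathbf s$ for a nonempty open set of states at every sufficiently late time.

Suppose that $\mathbf x_k\to\mathbf 0$ and that the lines $\mathbb R\mathbf x_k$ converge to $\mathbb R\mathbf u$. Since $\mathbf u^\top H\mathbf u>0$, some index $i$ satisfies $u_i(H\mathbf u)_i>0$. Then

$$g_{k,i}/x_{k,i}\to h:=(H\mathbf u)_i/u_i>0.$$

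After dividing $g$, $m$, $\sqrt v$ and $\epsilon$ by $h$, coordinate $i$ is a scalar trajectory. Moreover $\mathbf y_k=y_{k,i}(\mathbf u/u_i+o(1))$, so $\mathbf y_k$ converges whenever $y_{k,i}$ does. Theorem 1 now follows from Lemmas 2 and 4, and Theorem 3 from Lemmas 1 and 4.

In the range of Theorem 2 we have $\mu^*<1$, because $1-\beta_1\le1-\beta_1\beta_2$ and

$$2(\beta_1+\beta_2)-(1+\beta_2)(1+\beta_1\beta_2)=\delta\big[\beta_1+\beta_2-(1+\beta_2)(1-\beta_1)\big]>0.$$

Since $\mathbf s^\top D_{\mathbf s}\mathbf s=\mathbf s^\top H\mathbf s>0$, no sign vector satisfies $H\preceq\mu^*D_{\mathbf s}$. Lemmas 1, 3 and 4 therefore give Theorem 2. $\square$

### 3.2 MAXIMUM CUTS AND EXISTENCE OF A DIRECTION

Maximizing $\mathbf s^\top H\mathbf s$ over sign vectors is the maximum cut problem with edge weights $-H_{ij}$. Its relaxation has value

$$\mathrm{SDP}(H)=\max\{\operatorname{tr}(HX):X\succeq0,\ X_{ii}=1\},$$

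and is *tight* if this equals $\max_{\mathbf s}\mathbf s^\top H\mathbf s$. We say that RMSProp *admits a direction* if, at some time, a set of states of positive measure converges to $\mathbf x^*$ with a limiting line.

**Corollary 1:** In the setting of Theorem 1:

1. Every sign vector in (4) satisfies $\mathbf s^\top H\mathbf s\ge\frac{2\beta_2}{1+\beta_2}\mathrm{SDP}(H)$.
2. For fixed $H$ and all $\beta_2$ sufficiently close to $1$, RMSProp admits a direction if and only if the relaxation is tight. The directions of positive measure are then exactly the maximum cuts.
3. If $n\ge2$ and $\beta_2<1/(2n-3)$, RMSProp admits a direction for every $H$. If $n\ge3$ and $\beta_2>1/(n-1)$, it admits none for a nonempty open set of Hessians.
4. Let $H=Z^\top Z/(2n)$, where $Z$ is a $2n\times n$ standard Gaussian matrix. With probability tending to $1$ as $n\to\infty$, RMSProp admits no direction for any $\beta_2\ge0.9$.

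The proof is in Appendix E. In the example of Section 1, the largest eigenvalue of $D_{\mathbf s}^{-1}H$ is $4$ for constant $\mathbf s$ and $4/3$ otherwise. This gives the threshold $\beta_2=3/5$.

## 4 CONCLUSION

The convergence direction of GD solves an eigenvalue problem. That of RMSProp approximately solves a maximum cut problem, and it requires a nearly tight relaxation. With the usual momentum, Adam has neither of the two behaviors of GD. This does not contradict the measurements of Chen et al. (2026), which use constant learning rates and are not restricted to nondegenerate minima.

Three questions remain open.

- When RMSProp admits a direction, for which Hessians does almost every convergent trajectory have one?
- For which other $(\beta_1,\beta_2)$ can the ratio hypothesis in Theorem 3 be removed?
- In dimension at least two, can Adam approach a line with an irregular sequence of signs from a set of positive measure?

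## APPENDIX A: PROOF OF LEMMA 1

**Sign changes.** Suppose that $x_k>0$ for all large $k$. Since $x_k\to0$, some late $m_k$ is positive. From then on $m_k\ge(1-\beta_1)g_k$, so

$$x_k>x_k-x_{k+1}\ge\frac{(1-\beta_1)\eta_kg_k}{\sqrt{v_k}+\epsilon_k}>0.$$

Hence $\sqrt{v_k}\ge c\eta_k\ge\epsilon_k$ for some $c>0$ and all large $k$. Summing gives $\sum\eta_k\zeta_k<\infty$, where $\zeta_k=g_k/\sqrt{v_k}\le\delta^{-1/2}$.

As $x_k$ decreases, eventually $g_k\le2g_{k-1}$, and so $v_k\le5v_{k-1}$. Therefore

$$\log(v_k/v_{k-1})\le-\delta+\delta g_k^2/v_{k-1}\le-\delta+5\zeta_k.$$

Also $\log v_k\ge2\log(c\eta_k)=-o(k)$. Thus $\sum_{k\le N}\zeta_k\ge\delta N/10-O(1)$. Abel summation and (2) give $\sum\eta_k\zeta_k=\infty$, a contradiction. The case $x_k<0$ is symmetric.

**Boundedness.** If the signs alternate, we may assume $y_k>0$ for large $k$. By (5), eventually $0<b_k\le(1+\beta_1)q_k$ and $p_k\ge\sqrt\delta q_k$. So $d_k$ is bounded, and hence so are $y_k$, $b_k$ and $p_k$.

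**Limit solutions.** A *limit solution* is a pointwise limit of the shifts $(y_{k+k_j},b_{k+k_j},p_{k+k_j})_{k\in\mathbb Z}$ with $k_j\to\infty$. It is bounded and nonnegative. With $\theta=\beta_1/(1+\beta_1)$, it satisfies

$$y_k=(1-\theta)b_k+\theta b_{k-1},\qquad p_k^2=\beta_2p_{k-1}^2+\delta y_k^2,\qquad p_k(y_k+y_{k+1})=2b_k. \tag{6}$$

In particular, $p_k^2=\delta\sum_{j\ge0}\beta_2^jy_{k-j}^2$. If $y$ is constant, then $y\equiv b\equiv p$, and the constant is $0$ or $1$.

By compactness, a non-strict inequality between continuous functions of finitely many consecutive terms that holds on all limit solutions also holds on the trajectory, up to $o(1)$.

Finally, suppose that $y_{k+1}/y_k$ converges. The limit is at most $1$, and if it is smaller then $y_k\to0$. If it equals $1$, then $y_{k+1}-y_k\to0$ and all limit points of $y_k$ lie in $\{0,1\}$. So $y_k$ converges. $\square$

## APPENDIX B: PROOF OF LEMMA 2

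Here $b_k=h_ky_k$, and (5) gives

$$\frac{y_{k+1}}{y_k}=\gamma_{k+1}\Big(\frac{2h_k}{p_k+e_k}-1\Big),\qquad \sqrt\delta\,|d_k|\le\frac{p_k}{p_k+e_k}. \tag{7}$$

**Step 1: alternation persists.** We claim that there is $c\in(0,1)$ such that, for large $k$,

$$y_{k-1},y_k>0\quad\Longrightarrow\quad y_{k+1}\ge c\min(y_{k-1},y_k). \tag{8}$$

Otherwise, along a subsequence, $y_{k-1},y_k>0$ and $y_{k+1}\le o(1)\min(y_{k-1},y_k)$. By (7), $\liminf p_k\ge2$, and we may assume $p_{k-1}\to p\in[0,2]$ and $\sqrt\delta d_{k-1}\to\xi\in[0,1]$. Then

$$p_k^2\to\beta_2p^2+\xi^2(2-p)^2\le4,$$

with equality only for $p=0$ and $\xi=1$. Writing $\pi=p_{k-1}+e_{k-1}$, we obtain

$$p_k\to2,\qquad \pi\to0,\qquad e_{k-1}=o(\pi),\qquad \sqrt\delta y_{k-1}\sim\pi.$$

By (5), (7) and (3),

$$\sqrt\delta d_{k-1}\le1-\frac{e_{k-1}}\pi,\qquad \sqrt\delta d_k=1-O(\pi^2+e_k)=1-o(\pi),$$

and $|\gamma_k-1|=o(\sqrt{e_{k-1}})=o(\pi+e_{k-1}/\pi)$. Therefore

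$$\frac{\sqrt\delta\,y_{k+1}}{\gamma_{k+1}}=\sqrt\delta\,(2d_k-2\gamma_kd_{k-1}+\gamma_ky_{k-1})\ge(1-o(1))\Big(\pi+\frac{2e_{k-1}}\pi\Big).$$

Thus $y_{k+1}\ge(1-o(1))y_{k-1}$, a contradiction. This proves (8), which also applies to $-y$.

By Lemma 1, $y_{k-1}y_k>0$ for arbitrarily large $k$. We may therefore assume $y_k>0$ for all $k\ge K$.

**Step 2: $\liminf y_k>0$.** Otherwise choose $k_j\to\infty$ with

$$y_{k_j+1}=\min_{K\le k\le k_j+1}y_k\to0,$$

and take a limit solution $(\tilde y,\tilde b,\tilde p)$ along $k_j$. By (7), $\tilde p_0\ge1$, so $\tilde y_l>0$ for some $l\le0$.

By (8), $\min(y_{k-1},y_k)$ decreases by at most the factor $c$ in one step. Hence $y_{k_j+l-1}\le c^{l-1}y_{k_j+1}$ for large $j$, and $\tilde y_{l-1}=0$. Equation (6) forces $\tilde p_{l-1}=0$, and then $\tilde p_{l-2}=0$. Now (7) gives

$$y_{k_j+l-2}=o(y_{k_j+l-1})=o(y_{k_j+1}),$$

contrary to the choice of $k_j$.

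**Step 3: a Lyapunov function.** For $0<d<\delta^{-1/2}$, define

$$\sigma(d)=\sqrt{\frac{\beta_2}{1-\delta d^2}},\qquad \omega(d)=\exp\int_1^d\frac{1-\sigma(z)}z\,dz.$$

Since $d\,\sigma'(d)=\sigma^3/\beta_2-\sigma$ and $\sigma>\beta_2$, we have

$$d^2\,\omega''(d)/\omega(d)=\sigma^2(1-\sigma/\beta_2)<0.$$

So $\omega$ is strictly concave, with maximum $\omega(1)=1$.

Consider any limit solution, and let $d_k=y_k/p_k$. By Step 2 and (6), $(p_k,d_k)$ stays in a compact subset of $(0,2)\times(0,\delta^{-1/2})$, and

$$p_{k+1}=\sigma(d_{k+1})p_k,\qquad p_{k+1}d_{k+1}=(2-p_k)d_k.$$

These two relations and concavity yield

$$\frac{p_{k+1}(2-p_{k+1})}{p_k(2-p_k)}=1+\frac{\omega'(d_{k+1})}{\omega(d_{k+1})}(d_k-d_{k+1})\ge\frac{\omega(d_k)}{\omega(d_{k+1})}.$$

Thus $W_k=p_k(2-p_k)\omega(d_k)\le1$ is nondecreasing, and it increases strictly unless $d_{k+1}=d_k$.

On a limit of shifts toward $-\infty$, $W$ is constant, and hence so is $d$. Since $p$ is bounded above and away from zero, $\sigma(d)=1$, which gives $d\equiv p\equiv1$. So $\lim_{k\to-\infty}W_k=1$, and $W\equiv1$. Every limit solution is therefore identically $1$, and $y_k\to1$. $\square$

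## APPENDIX C: PROOF OF LEMMA 3

Assume $y_k>0$ for large $k$. Write $w_k=p_k^2$, $\bar w_k=(w_k+w_{k-1})/2$ and $\Delta A_k=A_k-A_{k-1}$. The hypotheses give

$$\tfrac9{19}\le\theta<\tfrac12,\qquad \nu=1-2\theta\le\tfrac1{19},\qquad \lambda:=\theta(1-\theta)\ge0.249,\qquad \delta\le0.05.$$

**Step 1: every limit solution has $w_k\le1.3$.** If $y_k=0$, then (6) gives $b_{k-1}=0$, hence $p_{k-1}y_{k-1}=0$, and so $y_{k-1}=0$. By induction, $p_k=0$. Thus $p_k>0$ implies $b_k>0$, and then

$$(1-\theta)b_{k+1}+\theta b_{k-1}=t_kb_k,\qquad t_k=2/p_k-1. \tag{9}$$

Suppose $w_0>1.3$. Since $w_j\ge0.95^jw_0$, the numbers $t_0,\dots,t_4$ are at most $0.755,\ 0.8,\ 0.847,\ 0.895,\ 0.944$. The positive numbers $R_j=(1-\theta)b_j/b_{j-1}$ satisfy $R_1\le t_0$ and $R_{j+1}=t_j-\lambda/R_j$. This gives $R_2\le0.471$, $R_3\le0.32$, $R_4\le0.12$ and $R_5<0$, a contradiction.

**Step 2: an energy inequality.** On a limit solution, the second equation of (6) gives

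$$(1-\bar w_k)y_k^2=\bar w_k(1-\bar w_k)-\frac{1+\beta_2}{4\delta}\Delta\big[(1-w_k)^2\big].$$

The other two equations give

$$y_k^2=(1-\theta)b_k^2+\theta b_{k-1}^2-\lambda(\Delta b_k)^2,\qquad \tfrac12w_{k-1}(y_{k-1}^2+y_k^2)\ge b_{k-1}^2.$$

Define $E_k=\frac{1+\beta_2}{4\delta}(1-w_k)^2+(1-\theta)b_k^2-\frac12w_ky_k^2$. Combining the three relations,

$$\Delta E_k\ge\bar w_k(1-\bar w_k)+\lambda(\Delta b_k)^2. \tag{10}$$

Next, substitute $b_k^2=w_k(y_k+y_{k+1})^2/4$ and maximize over $y_k$. This gives $(1-\theta)b_k^2-\frac12w_ky_k^2\le0.18\,w_ky_{k+1}^2$. By Step 1,

$$\delta E_k\le\tfrac12(w_k-1)^2+0.18\,w_k(1.3-0.95w_k). \tag{11}$$

The right side is convex in $w_k$. Checking the endpoints shows that it is at most $0.065$ on $[0.99,1.3]$.

**Step 3: either $y_k\to0$ or $\liminf w_k\ge9/16$.** If $\limsup w_k<1$, every limit solution has $\sup p<1$ and

$$\sup b\le\sup p\cdot\sup y\le\sup p\cdot\sup b.$$

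So it vanishes, and $y_k\to0$.

Now let $\limsup w_k\ge1$, and suppose $\liminf w_k<9/16$. Call a time *high* if $w_k\ge0.99$, and *low* if $w_k\le9/16$ and $y_k\le1$. By (5), every late downward crossing of $9/16$ is low. Hence there are arbitrarily late $j<l$ with $j$ low, $l$ high, and no low or high time between them.

For $j<k<l$ we have $\bar w_k\in[\delta/4,0.99]$. Since (10) holds on the trajectory up to $o(1)$, we get $\Delta E_k\ge0$ at these times. Also $\bar w_l\le1.15$, so $\Delta E_l\ge-0.18$. Therefore

$$\delta E_l\ge0.4875\,(7/16)^2-0.05\,(9/32+0.18)>0.07.$$

This contradicts (11).

**Step 4: a limit solution with $9/16\le w_k\le1.3$ is identically $1$.** Put $r_k=b_k/b_{k-1}$. Since $t_k\le5/3$, equation (9) gives $1/4\le r_k\le10/3$. The formula $w_k=\delta\sum_j\beta_2^jy_{k-j}^2$ shows that $y$ exceeds $1/2$ somewhere in every window of some fixed length. Hence $b$ is bounded away from zero.

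Write $A_k\gtrsim B_k$ if $A_k-B_k\ge\Delta\Psi_k$, where $\Psi_k$ is a fixed continuous function of finitely many of the positive numbers $b_{k+i},p_{k+i}$. In such inequalities, the index of any summand may be shifted. By (10) and concavity of $w(1-w)$,

$$0\gtrsim w_k(1-w_k)+\lambda(\Delta b_k)^2. \tag{12}$$

We bound the first term from below. We have

$$w_k(1-w_k)=(t_k-1)w_k^2+w_k(1-p_k)^2,\qquad t_k-1=(1-\theta)(r_{k+1}-1)+\theta(r_k^{-1}-1).$$

Shifting indices and using $r_k-1\ge\Delta\log b_k$, we obtain

$$w_k(1-w_k)\gtrsim\frac{\theta w_k^2}{r_k}(r_k-1)^2+\big[\nu(w_{k-1}^2-1)-\theta\Delta(w_k^2)\big](r_k-1)+w_{k-1}(1-p_{k-1})^2.$$

In our range, $\theta w_k^2/r_k\ge0.044$ and $|w^2-1|\le4.4\,p|1-p|$. Young's inequality gives

$$\nu|w_{k-1}^2-1|\,|r_k-1|\le w_{k-1}(1-p_{k-1})^2+0.014(r_k-1)^2,$$

$$\theta|\Delta(w_k^2)|\,|r_k-1|\le1.3|\Delta w_k|\,|r_k-1|\le15(\Delta w_k)^2+0.03(r_k-1)^2.$$

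Therefore

$$w_k(1-w_k)\gtrsim-15(\Delta w_k)^2. \tag{13}$$

Finally, (6) gives

$$(1-p_k)(y_{k+1}+y_k)=(1-\theta)\Delta b_{k+1}-\theta\Delta b_k,\qquad y_{k+1}-y_k=(1-\theta)\Delta b_{k+1}+\theta\Delta b_k.$$

Multiplying these identities and shifting indices,

$$\nu(\Delta b_k)^2\gtrsim y_k^2\Delta p_k=\Big(w_k+\frac{\beta_2}\delta\Delta w_k\Big)\Delta p_k\gtrsim8(\Delta w_k)^2. \tag{14}$$

The last step uses $w_k\Delta p_k\ge\Delta(p_k^3)/3$, $\beta_2/\delta\ge19$ and $p_k+p_{k-1}\le2.3$.

Since $\lambda-15\nu/8>0$, inequalities (12)–(14) give $(\Delta b_k)^2\le\Delta\Psi_k$ for some $\Psi$ as above. As $\Psi$ is bounded, $\sum_{k\in\mathbb Z}(\Delta b_k)^2<\infty$. All limits of shifts toward $\pm\infty$ are therefore positive constant solutions of (6), and so equal $1$. Thus $\Psi_k$ has the same limit at both ends, the sum vanishes, and the solution is identically $1$.

Together with Step 3, this shows that $y_k\to0$ or $y_k\to1$. $\square$

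## APPENDIX D: PROOF OF LEMMA 4

**Preimages of null sets.** For $\beta_1>0$, one step of (1) is a composition of triangular $C^1$ diffeomorphisms onto their images. For $\beta_1=0$, we drop $\mathbf m$ from the state. The update of $\mathbf v$ is then a diffeomorphism onto its image. The update of $\mathbf x$ has a Jacobian determinant that, for each $\mathbf x$, is a nonzero polynomial in the numbers $1/(\sqrt{v_i}+\epsilon_k)$.

In both cases, preimages of null sets are null. It therefore suffices to work with the state $\mathbf z_K=(\mathbf y_K,\mathbf b_{K-1},\mathbf p_{K-1})$ at late times $K$, and to take a countable union.

**Possible limits.** If $\mathbf y_k\to\mathbf y$, then (5) gives $\mathbf b_k\to H\mathbf y$, $\mathbf p_k\to|H\mathbf y|$ and $\mathbf d_k\to\mathbf y$. Let $J=\{i:(H\mathbf y)_i=0\}$, and let $I$ be its complement. For $i\in I$, we have $y_i=\operatorname{sign}(H\mathbf y)_i$. Since $H_{JJ}$ is invertible, only finitely many limits are possible.

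For $i\in J$, we claim that $|y_i|\le1$. Suppose, say, that $y_i>\kappa>1$. Then eventually $b_{k,i}\ge\kappa p_{k,i}$. As $p_{k,i}\to0$, we have $p_{k,i}\le p_{k-1,i}$ infinitely often. At those times (5) gives $p_{k,i}^2\ge(\beta_2+\delta\kappa^2-o(1))p_{k,i}^2$, which is impossible.

**Limits with $J\ne\emptyset$.** Choose $\Theta$ large, then $\tau$ small, and then $K$ large. Consider two trajectories for which $\mathbf y_k,\mathbf b_k,\mathbf p_k,\mathbf d_k$ are within $\tau$ of these limits for all $k\ge K$. For any variable $\xi$, put

$$[\xi]=\sup_{k\ge K}\Theta^{K-k}\|\xi_k-\xi_k'\|_\infty<\infty.$$

Let $N$ be the distance between the two states $\mathbf z_K$ with the coordinates $\mathbf y_{K,J}$ omitted. Below, $C$ is independent of $\Theta$, $\tau$ and $K$.

By (5), $[\mathbf b]+[\mathbf p]\le C(N+[\mathbf y])$. The denominators indexed by $I$ are bounded away from zero, so $[\mathbf d_I]\le C(N+[\mathbf y])$. Hence

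$$[\mathbf y_I]\le CN+C\Theta^{-1}[\mathbf y].$$

On $J$, we use (5) and $\mathbf b_k=(\mathbf p_k+e_k)\mathbf d_k$, together with $[\mathbf d]\le2\Theta[\mathbf y]$ and $|y_i|\le1$. This gives

$$\begin{aligned}
[\mathbf p_J]&\le2N+2\Theta^{-1}[\mathbf p_J]+\sqrt\delta\,[\mathbf q_J],\\
[\mathbf q_J]&\le2N+(1+2\Theta^{-1})[\mathbf b_J],\\
[\mathbf b_J]&\le(1+\tau)[\mathbf p_J]+4\tau\Theta[\mathbf y].
\end{aligned}$$

Since $\sqrt\delta<1$, it follows that $[\mathbf q_J]\le C(N+\tau\Theta[\mathbf y])$. Invertibility of $H_{JJ}$ and $DG_k\to H$ give $[\mathbf y_J]\le C([\mathbf q_J]+[\mathbf y_I]+\tau[\mathbf y])$. Altogether,

$$[\mathbf y]\le CN+C(\Theta^{-1}+\tau\Theta)[\mathbf y],$$

so $[\mathbf y]\le2CN$. On this set of states, $\mathbf y_{K,J}$ is thus a Lipschitz function of the other coordinates. The set is null.

**Limits with $J=\emptyset$.** Now $\mathbf y=\mathbf s$ is a sign vector and $D_{\mathbf s}\succ0$. Near $\mathbf z^*=(\mathbf s,H\mathbf s,|H\mathbf s|)$, the maps $T_k:\mathbf z_k\mapsto\mathbf z_{k+1}$ converge in $C^1$ to a map $T$ fixing $\mathbf z^*$.

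Let $S=\operatorname{diag}(\mathbf s)$ and $M=D_{\mathbf s}^{-1}SHS$. In terms of the componentwise relative perturbations $Y,B,P$ of $\mathbf y,\mathbf b,\mathbf p$, the linearization is

$$B_k+\beta_1B_{k-1}=(1+\beta_1)MY_k,\quad P_k=\beta_2P_{k-1}+\delta MY_k,\quad Y_k+Y_{k+1}=2(B_k-P_k).$$

The matrix $M$ is similar to $D_{\mathbf s}^{-1/2}HD_{\mathbf s}^{-1/2}$. Each of its eigenvalues $\mu>0$ contributes the characteristic polynomial

$$(z+1)(z+\beta_1)(z-\beta_2)-2\mu(\beta_1+\beta_2)z(z-1).$$

The substitution $z=(1+\zeta)/(1-\zeta)$ turns this into a multiple of $\sum_{j=0}^3c_j\zeta^j$, where

$$c_3=2\mu(\beta_1+\beta_2),\quad c_2=(1-\beta_1)(1+\beta_2),\quad c_1=2(1+\beta_1\beta_2)-c_3,\quad c_0=(1+\beta_1)\delta.$$

We compute

$$c_1c_2-c_0c_3=4(\beta_1+\beta_2)(1-\beta_1\beta_2)(\mu^*-\mu).$$

By the Routh–Hurwitz criterion, all roots satisfy $|z|<1$ if $\mu<\mu^*$, and some root satisfies $|z|>1$ if $\mu>\mu^*$.

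If $H\prec\mu^*D_{\mathbf s}$, then in a suitable norm the late maps $T_k$ are uniform contractions on a ball around $\mathbf z^*$. Since $T_k(\mathbf z^*)\to\mathbf z^*$, they preserve the ball, and all trajectories in it converge to $\mathbf z^*$.

If $H\not\preceq\mu^*D_{\mathbf s}$, we use the standard cone argument. Split the state space into the unstable subspace $E^u\ne0$ of $DT(\mathbf z^*)$ and the complementary invariant subspace $E^{cs}$, with adapted norms. Consider the difference $\xi$ of two trajectories that remain in a small ball around $\mathbf z^*$ from a late time $K$ on. If $\|\xi^u\|>\|\xi^{cs}\|$ at time $K$, this inequality persists and $\|\xi^u\|$ grows geometrically, which is impossible. Such states therefore lie in a Lipschitz graph over $E^{cs}$, which is null. $\square$

**The usual initialization.** Let $\mathbf m_{-1}=\mathbf v_{-1}=\mathbf 0$, and suppose that the first three gradients have a joint density. In each coordinate,

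$$x_3=\Phi(g_0,g_1)-\frac{\eta_2m_2}{\sqrt{v_2}+\epsilon_2},$$

where $\Phi=x_2$ is analytic for $g_0\ne0$. At $g_2=0$, the Jacobian determinant of $(\Phi,m_2,v_2)$ is a nonzero multiple of that of $(\Phi,v_1)$ with respect to $(g_0,g_1)$.

If the latter vanished on a half-plane $\pm g_0>0$, then $\Phi$ would be constant on the half-ellipses $v_1=\text{const}$. This is false, since $\Phi(g_0,g_1)\ne\Phi(g_0,-g_1)$ for $g_1\ne0$. By analyticity, the determinant is nonzero almost everywhere. The state at time $3$ therefore has a density, and the theorems apply from that time.

## APPENDIX E: PROOF OF COROLLARY 1

Here $\mu^*=(1+\beta_2)/(2\beta_2)>1$.

**Part 1.** For feasible $X$, we have $\operatorname{tr}(HX)\le\mu^*\operatorname{tr}D_{\mathbf s}=\mu^*\mathbf s^\top H\mathbf s$.

**Part 2.** There are finitely many sign vectors. So for $\beta_2$ close to $1$, the conditions $H\preceq\mu^*D_{\mathbf s}$, $H\preceq D_{\mathbf s}$ and $H\prec\mu^*D_{\mathbf s}$ are equivalent. As in Part 1, $H\preceq D_{\mathbf s}$ implies $\mathbf s^\top H\mathbf s=\mathrm{SDP}(H)$.

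Conversely, if this equality holds, semidefinite duality gives a diagonal $D\succeq H$ with $\operatorname{tr}D=\mathbf s^\top H\mathbf s$. Then $(D-H)\mathbf s=\mathbf 0$, so $D=D_{\mathbf s}$.

**Part 3.** Let $\mathbf s$ be a maximizer. Flipping one sign shows that $(D_{\mathbf s})_{ii}\ge H_{ii}$, as observed by Loh et al. (2026). Thus $D_{\mathbf s}^{-1}H$ has positive eigenvalues with sum at most $n$, and one of them equals $1$. All are therefore at most $n-1$, which is less than $\mu^*$ when $\beta_2<1/(2n-3)$.

Now let $\beta_2>1/(n-1)$, so that $\mu^*<n/2$. Choose $c>2$ with $1+(n-2)/c>\mu^*$. For small $\tau>0$, let $H$ be the Gram matrix of the planar vectors

$$\mathbf a_j=(c\tau^{2j},\tau^j)\ \ (2\le j<n),\qquad \mathbf a_n=(0,\tau^n),\qquad \mathbf a_1=(1,0)-\sum_{j=2}^{n-1}\mathbf a_j.$$

Normalize $s_1=1$. If there is a smallest $j<n$ with $s_j=-1$, then

$$(D_{\mathbf s})_{jj}=-(c-2+o(1))\tau^{2j}<0.$$

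Otherwise $(D_{\mathbf s})_{11}=1+o(1)$, $(D_{\mathbf s})_{jj}=(c+o(1))\tau^{2j}$ for $2\le j<n$, and $(D_{\mathbf s})_{nn}=\tau^{2n}$. The nonzero eigenvalues of $D_{\mathbf s}^{-1}H$ are those of $\sum_j\mathbf a_j\mathbf a_j^\top/(D_{\mathbf s})_{jj}$. The lower right entry of this matrix is $1+(n-2)/c+o(1)>\mu^*$.

Hence $H\preceq\mu^*D_{\mathbf s}$ fails for every $\mathbf s$. This is an open condition on $H$, so it holds on a nonempty open set of positive definite matrices.

**Part 4.** For each $\mathbf s$, the quantity $\mathbf s^\top H\mathbf s/n$ is distributed as $\chi^2_{2n}/(2n)$. Since $1.7-\log2.7>\log2$, Chernoff's bound and a union bound give $\max_{\mathbf s}\mathbf s^\top H\mathbf s\le2.7n$ with probability tending to $1$.

By Marchenko & Pastur (1967), the spectral distribution of $H$ converges to a law with upper edge $(1+2^{-1/2})^2>2.9$. So the projector $\Pi$ onto the eigenvalues above $2.9$ has rank $r$ of order $n$. Given $r$, it is uniformly distributed, and its diagonal entries have the $\mathrm{Beta}(r/2,(n-r)/2)$ law. Their concentration gives $\max_i\Pi_{ii}=(1+o(1))r/n$ in probability.

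Adding a nonnegative diagonal matrix to $\Pi/\max_i\Pi_{ii}$ makes it feasible. Therefore $\mathrm{SDP}(H)\ge(2.9-o(1))n$. For $\beta_2\ge0.9$ we have $\mu^*\le19/18<2.9/2.7$, and Part 1 excludes every sign vector. $\square$
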